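# A Bethe lattice model on which population dynamics fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity equations on the Bethe lattice are usually solved by population dynamics, on the assumption that the stationary state of a large population satisfies them. We show that this can be false for the algorithm that replaces one randomly chosen member at each step. The example is a strongly diluted $\pm J$ model with a small ferromagnetic shift, at large connectivity and low temperature. In a suitable uniform field, the cavity equations give the correct leading value of $1-q$, where $q$ is the Edwards-Anderson parameter. Yet every stationary state of a large population underestimates it, by a factor that can be made arbitrarily large. In zero field the same error lasts for an exponentially long time from a nearly fully magnetized start. Both results hold for any number of steps of replica symmetry breaking. For the replica symmetric algorithm in the field, we locate the threshold of failure and prove convergence on the other side of it.

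## I. Introduction

The cavity method reduces a spin glass on the Bethe lattice to a self-consistency equation for a distribution of local fields. With replica symmetry breaking (RSB), the unknown becomes a distribution of such distributions. Mézard and Parisi [1] made these equations usable through a Markov chain, population dynamics, whose simplest form goes back to [2]. One keeps $\mathcal N$ samples, computes a new one from $k$ of them, and puts it in the place of a randomly chosen old one. They state that the stationary distribution solves the equation when $\mathcal N\to\infty$, and they propose to carry the method to further steps of RSB. The algorithm has become the standard numerical tool of the subject [3,4], and the free energy formula behind it has recently been proved for classes of diluted models [5].

Much less is known about the algorithm itself. It follows the exact iteration over a bounded number of generations [3,6,7], and the bounds of Olvera-Cravioto [6] are uniform in time when the iteration is a contraction. Without contraction, an update of the whole population at once can oscillate, as it does for an antiferromagnet. The usual remedy is to renew only a small fraction at a time [8], which the chain of [1] does to the greatest possible extent.

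For general mean field Markov chains it is known that a limit cycle can invalidate a fixed point calculation [9]. Cycles also occur in Curie-Weiss dynamics to which dissipation has been added [10]. We know of no earlier example of this failure for the cavity equations of an equilibrium Ising model with independent couplings.

In this paper we construct one, with three coupling values, at large connectivity and in a ferromagnetic phase. Two spins tied by a strong antiferromagnetic bond carry no net moment, so a uniform field does not orient them. The algorithm, however, computes the fields on the two spins at different times. The pair therefore responds to the rate of change of the mean field, and this acts as a negative friction. When there are enough pairs, the population becomes an oscillator of van der Pol type.

In sect. II we define the model and the algorithm, and in sect. III we state the results. Sect. IV reduces the algorithm to a differential equation, which is studied in sect. V. Sect. VI returns to the Markov chain and proves its failure. Sect. VII shows that the threshold is sharp for the replica symmetric algorithm in the field. Sect. VIII discusses what remains open.

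## II. The model and the algorithm

### A. The couplings

We take $N$ Ising spins on a uniformly random graph of fixed connectivity $k+1$. The temperature is absorbed into the couplings, so that the Boltzmann weight is $\exp(\sum_{\langle ij\rangle}J_{ij}\sigma_i\sigma_j+B\sum_i\sigma_i)$. The couplings are independent, and

$$J=\frac ak+k\xi,\qquad \mathbb P(\xi=1)=\mathbb P(\xi=-1)=\frac ck,\qquad \mathbb P(\xi=0)=1-\frac{2c}k. \tag{1}$$

A bond is *strong* if $\xi\neq0$ and *weak* otherwise. We set $a=g/c$ and consider two values of the field, $B=0$ and $B=2a$.

The parameters are always chosen in the following order. First $g>0$ is fixed, then $c$ is small enough, then $k$ is large enough. Only then do $N$ or $\mathcal N$ become large. Constants in $O(\cdot)$ depend only on $g$. A term $o(1)$ tends to zero as $k\to\infty$ at fixed $g$ and $c$, uniformly in everything else, so it can be absorbed into $O(c^2)$.

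### B. The cavity equations

Fix a number $r\ge0$ of RSB steps and parameters $0<x_1\le\dots\le x_r\le1$. A *message* $P$ is a bounded field $h$ on a probability space of states with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_r$. Here $\mathcal F_0$ is trivial and $h$ is $\mathcal F_r$-measurable. Only the nested conditional laws of $h$ matter: a message is a number for $r=0$, and a distribution of fields for $r=1$. Averages over states are written $\langle\cdot\rangle$.

A bounded $\mathcal F_r$-measurable variable $X$ defines a probability density $\rho_X$ by the usual recursion [11]:

$$X_r=X,\qquad e^{x_lX_{l-1}}=\langle e^{x_lX_l}\mid\mathcal F_{l-1}\rangle,\qquad \rho_X=\exp\sum_{l=1}^r x_l(X_l-X_{l-1}). \tag{2}$$

To merge $k$ messages, take the product of their state spaces. With $u(J,h)=\operatorname{atanh}(\tanh J\tanh h)$ and $u_i=u(J_i,h_i)$, set

$$h_0=B+\sum_{i=1}^k u_i,\qquad X=\ln\cosh h_0-\sum_{i=1}^k\ln\cosh u_i. \tag{3}$$

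The new message is $h_0$, with the states reweighted by $\rho_X$. Let $\mathcal TQ$ be its law when the couplings and the $k$ parents are independent and the parents have law $Q$. A *solution* is a law with $\mathcal TQ=Q$. For $r=0$ and $r=1$ these are the equations of [1].

Put $m(P)=\langle\tanh h\rangle$ and $q(P)=\langle\tanh^2h\rangle$, and let $m$ and $q$ be their means under $Q$. We call $Q$ *magnetized* if $m\ge1/2$. In zero field the laws with $m\le-1/2$ are treated in the same way by symmetry.

The magnetization of a message in an additional field $s$ is

$$M_P(s)=\langle\rho_{X(s)}\tanh(h+s)\rangle,\qquad X(s)=\ln\frac{\cosh(h+s)}{\cosh h}.$$

Appendix I proves that, for $|X|,|X'|\le K$,

$$\rho_X\le e^{2K},\qquad \langle|\rho_X-\rho_{X'}|\rangle\le2e^{2K}\langle|X-X'|\rangle, \tag{4}$$

and that $0\le M_P'\le1$. These bounds do not depend on $r$.

### C. The algorithm

The population consists of $\mathcal N$ messages, and $Q$ now denotes their empirical law. At each step we draw $k$ parents independently from it and merge them with fresh couplings. The result $P_0$ replaces a uniformly chosen member. Time is counted in sweeps of $\mathcal N$ steps.

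For $r\ge1$ a message is stored as an $\mathcal M_1\times\dots\times\mathcal M_r$ array of equally weighted fields, and $\mathcal F_l$ is generated by the first $l$ indices. The parents may be combined through the full product. They may also be matched entry by entry, after independent uniform relabelings that respect the nesting.

The reweighted result is then resampled into an array $P_0$. We allow any rule such that

$$\big|\,\mathbb E\langle\varphi(h)\rangle_{P_0}-\langle\rho_X\varphi(h_0)\rangle\,\big|\le1/k \tag{5}$$

for all 1-Lipschitz $\varphi$ with $|\varphi|\le1$, where $\mathbb E$ is over the resampling. Random sampling has zero error in (5) for every array size. The interpolation in method B of [1] satisfies (5) for large arrays, since the fields and weights are bounded.

## III. Results

The magnetization will move on the scale $c$. We define

$$w=1-\frac{1-m}c,\qquad \mu(y)=B+a-g+gy,\qquad f(y)=-\int M_P(-\mu(y))\,Q(dP).$$

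Thus $\mu(w)=B+am$ is the mean field, $|f|\le1$, and $0\le f'\le g$. For $r=0$ one has simply $f(y)=\int\tanh(\mu(y)-h)\,Q(dh)$. We also set

$$D=f(w),\qquad p=D-w,\qquad A=\sqrt{w^2+p^2}.$$

The number $A$ will be the amplitude of the oscillation.

The cavity equations give the correct leading value of $1-q$.

**Proposition 1.** *Fix $g>0$, take $c$ small and then $k$ large.*

*(a) Two independent equilibrium configurations have an overlap of absolute value $1-c+O(c^2)$, with probability tending to one as $N\to\infty$.*

*(b) For every $r$ and all $x_l$, magnetized solutions exist, and each has $q=1-c+O(c^2)$ and $A=O(c)$. If $B=2a$, every solution is magnetized.*

For $g>2$ the algorithm does not find this value.

**Theorem 1.** *For every $g>2$ there are $\alpha,\delta>0$, with $\delta\to1$ as $g\to\infty$, such that for $c$ small and then $k$ large there are $\kappa,t_0>0$ with the following properties. They hold for all large $\mathcal N$, uniformly in $r$, the $x_l$ and the $\mathcal M_l$.*

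*(a) For $B=0$ and for $B=2a$, every stationary distribution gives probability at most $e^{-\kappa\mathcal N}$ to the event $A<\alpha$.*

*(b) For $B=2a$, every stationary distribution satisfies $\mathbb E(1-q)\le(1-\delta)c$.*

*(c) For both fields, start from any population with $m\ge1-c/2$. The expected average of $1-q$ over the first $t$ sweeps is at most $(1-\delta)c$ whenever $t_0\le t\le e^{\kappa\mathcal N}$.*

By (a), a stationary population stays away from all magnetized solutions. Since $q$ is linear in $Q$, (b) shows that in the field even the mean population is not a solution. In zero field the population with all fields zero can be absorbing, which is why (b) is replaced there by (c).

The threshold $g=2$ cannot be lowered.

**Theorem 2.** *Let $r=0$. Fix $g>0$, take $c$ small and then $k$ large.*

*(a) There is exactly one magnetized solution $Q^*$.*

*(b) If $g<2$ and $B=2a$, the empirical law of a stationary population converges in probability to $Q^*$ as $\mathcal N\to\infty$.*

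*(c) If $g>4$, the linearization of $\mathcal T$ at $Q^*$, acting on observables, has a real eigenvalue $\lambda>2$.*

Part (c) bears on other replacement rules. Suppose that at $\mathcal N=\infty$ the population is a mixture of earlier outputs with a fixed age distribution $\theta$ on $(0,\infty)$. This covers parallel, damped and sequential updates. The linearized deviation of the corresponding observable obeys $y(t)=\lambda\int y(t-s)\,\theta(ds)$. Since $\lambda>1$, this has a solution $e^{zt}$ with $z>0$. Hence $Q^*$ is linearly unstable for all these rules.

## IV. The iteration at large connectivity

### A. One merging

**Lemma 1.** *Suppose that $\mu:=\mu(w)\ge a/2$, which holds if $m\ge1/2$ or $B=2a$. Let $P_0$ be produced from $Q$ by the exact merging or by the algorithm. Then*

$$\mathbb E[1-m(P_0)]=c(1-D)+O\big(c^2(2-w)\big), \tag{6}$$

$$\mathbb E[1-q(P_0)]\le c(1-D^2)+O\big(c^2(2-w)\big), \tag{7}$$

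$$-\mathbb E\,M_{P_0}(-\mu(y))=\tanh g(y-w)+O(c)\qquad(|y|\le3). \tag{8}$$

*Conditionally on all $k$ bonds being weak, (8) still holds, the left side of (6) is $O(c^2)$, and*

$$\mathbb E\langle\min(1,|h-\mu|)\rangle_{P_0}=o(1). \tag{9}$$

**Proof.** There is no strong bond with probability $1-O(c)$. There is exactly one, of a prescribed sign, with probability $c+O(c^2)$. The remaining cases have probability $O(c^2)$ and go into the errors.

Condition on one of the first cases, and let $W$ be $B$ plus the sum of the weak $u_i$. Over the choice of the parents, the relabelings and the unweighted state, the weak $u_i$ are independent. Each is bounded by $a/k$ and has mean $am/k+O(a^3/k^3)$. Therefore

$$\mathbb E\langle|W-\mu|\rangle=o(1),\qquad |W|\le3a,\qquad \sum_{\rm weak}\ln\cosh u_i\le\frac{a^2}{2k}. \tag{10}$$

*No strong bond.* Here $h_0=W$ and $|X|\le3a+1$, so (4), (5) and (10) give (9). Since $1-\tanh\mu\le2e^{-a}=O(c^2)$, this case contributes $O(c^2)$ to (6) and (7). By (4) again,

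$$|M_{P_0}(s)-\tanh(\mu+s)|\le2e^{2|s|}\langle\min(1,|h-\mu|)\rangle_{P_0}.$$

Taking $s=-\mu(y)$ proves (8), with or without the conditioning.

*One strong bond*, to the parent $P_1$, of sign $\pm$. Put $v=\tanh u_1=\pm\tanh h_1+o(1)$. Then

$$X=\ln(\cosh W+v\sinh W)+o(1),\qquad \tanh h_0=\frac{\tanh W+v}{1+v\tanh W}.$$

On $|W|\le3a$, $|v|\le1$, both expressions are bounded and Lipschitz, with constants depending only on $a$. By (4) and (10) we may replace $W$ by $\mu$ and $v$ by $\pm\tanh h_1$ at a cost $o(1)$. The reweighting then involves only $P_1$, and the new magnetization is $\pm M_{P_1}(\pm\mu)$.

For the negative sign its mean is $D$, and Jensen's inequality gives $\mathbb E\,q(P_0)\ge D^2-o(1)$. For the positive sign, $M_{P_1}(\mu)\ge M_{P_1}(0)=m(P_1)$, so the mean of $1-m(P_0)$ is at most $c(1-w)+o(1)$. We also have $1-q(P_0)\le2(1-m(P_0))$. Adding the cases gives (6) and (7). ∎

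The proof is unchanged if $k+1$ branches are merged, as is done in [1] to measure $q$. Parts (b) and (c) of Theorem 1 will be deduced from (7), so they apply to that measurement too.

### B. The solutions

**Proof of Proposition 1(b).** Since $2-w\le1+2/c$, (6) shows that $\mathcal TQ$ has magnetization $1-O(c)$ whenever Lemma 1 applies. So every solution is magnetized if $B=2a$.

All merged fields lie in a compact interval $I$. For $r=0$, the map $\mathcal T$ sends the compact convex set of magnetized laws on $I$ continuously into itself, and Schauder's theorem gives a solution. Regarded as a law on constant messages, it is a solution for every $r$.

For any magnetized solution, (6) reads $w=D+O(c(2-w))$. Hence $w\ge-2$ and $p=O(c)$. Equation (8) at $y=w$ gives $D=O(c)$, so $A=O(c)$.

By (7), $1-q\le c+O(c^2)$. For the opposite bound, consider a merging with exactly one strong bond, of negative sign. Up to $o(1)$, the mean of $q(P_0)$ is that of the reweighted average of $\tanh^2(\mu-h_1)$. The parent is itself the output of a merging, which had only weak bonds with probability $1-O(c)$. On that event the mean is $o(1)$ by (4) and (9). Thus $1-q\ge c-O(c^2)$. ∎

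Part (a) is proved in Appendix II.

### C. The differential equation

Equations (6) and (8) lead to the closed system

$$\dot w=f(w)-w,\qquad \partial_tf(y)=\tanh g(y-w)-f(y). \tag{11}$$

We consider solutions with $|w|\le2$, $|f|\le1$ and $0\le f'\le g$. These conditions are preserved in time.

**Lemma 2.** *For $L>0$ and $0<\eta<1/2$ there is $\kappa_0\in(0,1]$, depending only on $g,L,\eta$, with the following property. Take $c$ small, then $k$ large, then $\mathcal N$ large, and start from any population with $w\ge-2$. With probability at least $1-e^{-\kappa_0c\mathcal N}$, the values of $w$ and $D$ stay for $L$ sweeps within $\eta$ of those given by (11) with the same initial data.*

*The same holds if the first $\lceil\epsilon\mathcal N\rceil$ steps are conditioned to use only weak bonds, with the first equation in (11) replaced by $\dot w=1-w$ for $t\le\epsilon$.*

**Proof.** Stop the chain if $w<-3$. By Lemma 1, the expected increments of $w$ and of $f(y)$, $|y|\le3$, are $1/\mathcal N$ times the right sides of (11), up to $O(c/\mathcal N)$. These right sides are Lipschitz in $(w,f)$ for the supremum norm, with constant $O(1)$.

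Since $f$ is $g$-Lipschitz, it suffices to follow it on a fine finite grid. By Gronwall's lemma, it then suffices that finitely many martingale remainders stay below some $\eta'=\eta'(g,L,\eta)$, and that $c$ be small.

We use Freedman's inequality [12]. A martingale with increments bounded by $b$ and total conditional variance at most $V$ ever deviates by $\eta'$ with probability at most $2\exp[-\eta'^2/(2V+2b\eta')]$.

For the new member and for the removed one, $1-m(P)$ lies in $[0,2]$ and has mean $O(c)$, so its second moment is $O(c)$. For $w$ we may therefore take $b=4/(c\mathcal N)$ and $V=O(L/(c\mathcal N))$. The same bounds hold for $f(y)$, whose increments are at most $2/\mathcal N$. This gives the stated probability. For the conditioned chain, use the last part of Lemma 1. ∎

It will be essential that $\kappa_0$ does not depend on $c$.

## V. The oscillator

Along (11) we have $\dot w=p$ and $\dot D=-D+\Gamma p$, where $\Gamma=f'(w)\in[0,g]$. Hence

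$$\ddot w+(2-\Gamma)\,\dot w+w=0. \tag{12}$$

The friction depends on the past through

$$f_t(y)=e^{-t}f_0(y)+\int_0^te^{-s}\tanh g\big(y-w(t-s)\big)\,ds. \tag{13}$$

If $w$ has hardly moved for a while, $\Gamma$ is close to $g$, and for $g>2$ the friction is negative.

From (12), for any constant $\zeta$,

$$\frac d{dt}(A^2-\zeta wp)=2(\Gamma-2)p^2+\zeta\big[w^2-(\Gamma-2)wp-p^2\big]. \tag{14}$$

Taking $\zeta=0$ shows that always $A(t)\ge e^{-2(t-s)}A(s)$ for $t\ge s$.

If $\Gamma\ge2+\gamma$ on $[s,t]$ for some $\gamma>0$, the right side of (14) is uniformly positive definite for a small $\zeta>0$. This gives, with $\gamma'=\gamma'(g,\gamma)>0$,

$$A(t)\ge\tfrac12e^{\gamma'(t-s)}A(s). \tag{15}$$

If $g<2$, it is uniformly negative definite for a small $\zeta<0$. Then, with $\gamma'=\gamma'(g)>0$,

$$A(t)\le2e^{-\gamma't}A(0). \tag{16}$$

**Lemma 3.** *For $g>2$ there are $\alpha\in(0,1/2]$ and $\delta_0>0$, with $\delta_0\to1$ as $g\to\infty$, such that the following holds. For every $A_1>0$ there is $L_1$ such that all solutions with $A(0)\ge A_1$ satisfy*

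$$A(t)\ge2\alpha,\qquad \frac1t\int_0^tD^2\ge\delta_0\qquad(t\ge L_1).$$

**Proof.** *The amplitude persists.* Choose $\alpha_0\in(0,1)$ and $t_1$ such that $g(1-e^{-t_1})\cosh^{-2}(2g\alpha_0)>2$. If $A\le\alpha_0$ on $[t-t_1,t]$, then (13) bounds $\Gamma(t)$ below by this number.

Consequently, on any interval where $A\le\alpha_0$, the amplitude loses at most a factor $e^{-2t_1}$ during the first $t_1$ units of time and obeys (15) afterwards. It therefore reaches $\alpha_0$ within a time depending only on $g$ and $A_1$. After that it never falls below $2\alpha:=\alpha_0e^{-2t_1}/2$.

Since $D^2=A^2+\frac d{dt}w^2$, we have

$$\int_0^tD^2\ge\int_0^tA^2-4. \tag{17}$$

Thus $\delta_0=\alpha^2$ is admissible. It remains to improve this for large $g$.

*The velocity becomes large.* Let $g\ge20$. If $|p|\le1/10$ on $[t-1,t]$, then (13) gives

$$\Gamma(t)\ge e^{-1}\int_0^1\frac{g\,ds}{\cosh^2(gs/10)}=\frac{10}e\tanh\frac g{10}\ge3.$$

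By (15) and the bound $A<4$, this cannot continue indefinitely. So $|p|$ reaches $1/10$ within a time depending only on $g$ and $A_1$. The system is symmetric under $(w,f(y))\mapsto(-w,-f(-y))$. After a shift of time we may suppose $p(0)\ge1/10$.

*A full swing follows.* Fix $0<\eta\le1/4$, and choose $t_\eta\ge1$ such that $(3+2t)e^{-t}\le\eta/2$ for $t\ge t_\eta$. Choose $\tau\ge t_\eta/\eta$ so large that $\sigma:=e^{-\tau}/20<\eta$. Assume $g\ge2/\sigma^2$.

As long as $p\ge\sigma$, we have $w(t)-w(t-s)\ge\sigma s$. We insert this in (13), using the monotonicity of $f_0$ and $1-\tanh y\le2e^{-2y}$, to obtain

$$D(t)\ge e^{-t}D(0)+1-e^{-t}-\frac1{g\sigma}. \tag{18}$$

On the other hand, $D\le1$ gives $w(t)\le e^{-t}w(0)+1-e^{-t}$. Subtracting, we find $p(t)\ge e^{-t}/10-\sigma/2\ge3\sigma/2$ for $t\le\tau$. By continuity, $p\ge\sigma$ and (18) hold on all of $[0,\tau]$.

On this interval $1-D\le2e^{-t}+\sigma/2$, and so $1-w\le(3+2t)e^{-t}+\sigma/2$. Hence $w>1-\eta$ on $[t_\eta,\tau]$.

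Suppose that $w$ next returns to $1-\eta$ at time $t_2>\tau$. Apply (13) starting from time $t_\eta$. All terms of the integral are nonpositive at $y=w(t_2)$, so $D(t_2)\le e^{-(t_2-t_\eta)}\le1/e$. Thus $p(t_2)<-1/10$, and the argument starts again with the opposite sign.

Each swing lasts at least $\tau$, and $|w|\ge1-\eta$ except during its first $t_\eta\le\eta\tau$ units of time. By (17), any $\delta_0<(1-\eta)^3$ is admissible. Since $\eta$ was arbitrary, we can take $\delta_0\to1$. ∎

## VI. The stationary state

We now prove Theorem 1. Equation (11) does have a state of rest, and Lemma 2 does not resolve the motion very close to it. Following the idea of Freidlin and Wentzell [13], we compare the probability of starting the oscillation with that of stopping it.

### A. Stopping the oscillation

Put $\delta=(1-1/g)\delta_0$, fix $\delta_1\in(\delta,\delta_0)$, and define the set of populations

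$$\mathcal G=\{w\ge-2,\ A\ge\alpha\}.$$

Choose an integer $L\ge2$ that is at least the time $L_1$ of Lemma 3 for $A_1=\alpha$. A solution of (11) starting in $\mathcal G$ has $A(L)\ge2\alpha$ and $w(L)\ge-1-e^{-L}$.

Call a block of $L$ sweeps *good* if it ends in $\mathcal G$, if $w\ge-3$ throughout, and if the average of $D^2$ over it is at least $\delta_1$. By Lemmas 2 and 3 with $\eta$ small, a block starting in $\mathcal G$ satisfies

$$\mathbb P(\text{the block is not good})\le e^{-\kappa_0c\mathcal N}, \tag{19}$$

where $\kappa_0$ depends only on $g$. We set $\kappa=\kappa_0c/2$.

### B. Starting the oscillation

Put $\epsilon=\kappa_0/12$ and start from any population with $w\ge-2$. If $|w|\ge\epsilon/4$, then $A\ge\epsilon/4$ already.

Otherwise, require the first $\lceil\epsilon\mathcal N\rceil$ steps to use only weak bonds. This has probability

$$(1-2c/k)^{k\lceil\epsilon\mathcal N\rceil}\ge e^{-3c\epsilon\mathcal N}=e^{-\kappa_0c\mathcal N/4}.$$

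The modified equation $\dot w=1-w$ then gives $w(\epsilon)\ge1-e^{-\epsilon}-\epsilon/4\ge\epsilon/4$.

In both cases Lemma 3 applies with $A_1=\epsilon/4$. There is thus a multiple $L'$ of $L$, depending only on $g$, at which the deterministic solution has $A\ge2\alpha$ and $w\ge-3/2$. We now apply Lemma 2 over $L'$ sweeps. This may require a smaller $c$, but it does not change $\kappa_0$ in (19). We obtain

$$\mathbb P(\text{in }\mathcal G\text{ after }L'\text{ sweeps})\ge\tfrac12e^{-\kappa_0c\mathcal N/4}. \tag{20}$$

Under a stationary distribution $\pi$, being outside $\mathcal G$ at time $0$ and inside at time $L'$ is exactly as likely as the reverse. Hence (19) and (20) give

$$\pi(w\ge-2,\ A<\alpha)\le\frac{2L'}L\,e^{-3\kappa_0c\mathcal N/4}\le e^{-\kappa\mathcal N}. \tag{21}$$

Since $A<\alpha$ implies $w\ge-2$, this proves (a).

### C. The measured overlap

Let $B=2a$ and $z=1-w$. By (6), the expected increment of $z$ is at most $-1/(4\mathcal N)$ whenever $z\ge5/2$. Every increment is bounded by $2/(c\mathcal N)$. Stationarity of the mean of $(z-5/2)_+^2$ therefore gives

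$$\mathbb E_\pi(z-5/2)_+\le\frac8{c^2\mathcal N}.$$

So $\mathbb E_\pi(2-w)=O(1)$ and $\pi(w<-2)\to0$. With (21) we get $\pi(\mathcal G)\to1$, and then (19) gives $\liminf_{\mathcal N}\mathbb E_\pi D^2\ge\delta_1$.

If $q_n$ denotes the value of $q$ after $n$ steps, the replacement rule gives

$$\mathbb E(1-q_n)=\mathbb E[1-q(P_0)]+\mathcal N\,\mathbb E(q_{n+1}-q_n). \tag{22}$$

The last term vanishes in a stationary state. By (7), $\mathbb E_\pi(1-q)\le(1-\delta_1)c+O(c^2)$ for large $\mathcal N$. This proves (b).

For (c), the initial population has $w\ge1/2$ and lies in $\mathcal G$. By (19), all blocks up to time $e^{\kappa\mathcal N}$ are good, except with probability $e^{-\kappa\mathcal N}$. Sum (22) over the first $t$ sweeps. The last terms add up to at most $\mathcal N(1-q_0)\le c\mathcal N$. Using (7) whenever $w\ge-3$, the expected time average of $1-q$ is at most

$$c\big[1-\delta_1(1-L/t)\big]+O(c^2)+c/t+2e^{-\kappa\mathcal N}.$$

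This is below $(1-\delta)c$ for $t\ge t_0$ and large $\mathcal N$. ∎

## VII. The threshold

We prove Theorem 2. Here $r=0$, and all field distributions are supported in the interval $I$.

### A. Comparing two field distributions

Put $\mu_0=\mu(0)$. Call $Q$ *calm* if $w=O(c)$ and $\int\min(1,|h-\mu_0|)\,Q(dh)=O(c)$. Magnetized solutions are calm, by Proposition 1(b) and (9).

We give bounded Lipschitz functions the norm $\|\phi\|=\sup|\phi|+\operatorname{Lip}\phi$. For a difference $\nu=Q-Q'$, write $\nu[\phi]=\int F\,d\nu$, where $F'=\phi$. Changing the $k$ branches one at a time gives

$$(\mathcal TQ-\mathcal TQ')[\phi]=\nu[\mathcal L\phi],\qquad \mathcal L\phi(h)=k\,\mathbb E\big[\partial_hu(J,h)\,\phi(u(J,h)+R)\big]. \tag{23}$$

Here $R$ is $B$ plus the contributions of $k-1$ branches. A number of them, uniform in $\{0,\dots,k-1\}$, are drawn from $Q$, and the others from $Q'$. For $Q=Q'$, the operator $\mathcal L$ is the linearization of $\mathcal T$.

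We have $\partial_hu=\frac12[\tanh(h+J)-\tanh(h-J)]$. Let $\phi_0=\cosh^{-2}$ and $\ell(\phi)=\mathbb E\phi(R)$. The weak value of $J$ contributes $a\ell(\phi)\phi_0$ to (23), up to $o(1)\|\phi\|$ in norm. Each strong value contributes an operator of norm at most $2c$. Thus

$$\mathcal L\phi=a\,\ell(\phi)\,\phi_0+\mathcal S\phi,\qquad\|\mathcal S\|\le5c. \tag{24}$$

Suppose that $\ell$ and $\mathcal S$ come from one calm pair, and $\tilde\ell$ from another. We claim that

$$a\,\ell(\phi_0)=g+O(c),\qquad a\,\tilde\ell(\mathcal S\phi_0)=-g+O(c). \tag{25}$$

For the first formula, separate cases as in Lemma 1. With no strong bond, $R$ is within $o(1)$ in mean of a number at least $a/2$, which contributes $O(c^2)$ to $\ell(\phi_0)$. With one negative strong bond, $\mathbb E\min(1,|R|)=O(c)$, which contributes $c+O(c^2)$. With one positive strong bond, $\mathbb E\min(1,|R-2\mu_0|)=O(c)$, which contributes $O(c^2)$. The other cases contribute $O(c^2)$.

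For the second formula, note that unconditionally $\mathbb E\min(1,|R-\mu_0|)=O(c)$ for both pairs. Therefore

$$\tilde\ell(\mathcal S\phi_0)=\mathcal S\phi_0(\mu_0)+O(c^2)=c\,\mathbb E\big[\phi_0(R+\mu_0)-\phi_0(R-\mu_0)\big]+O(c^2)=-c+O(c^2).$$

### B. Uniqueness and convergence

A *complete orbit* is a solution of $\dot Q=\mathcal TQ-Q$ defined for all real times. It satisfies

$$Q_t=\int_0^\infty e^{-s}\,\mathcal TQ_{t-s}\,ds. \tag{26}$$

Consider a complete orbit that is calm at all times, and a magnetized solution $Q^*$. Put

$$\nu_t=Q_t-Q^*,\qquad y(t)=\nu_t[\phi_0],\qquad Y=\sup_t|y(t)|,\qquad Z=\sup_t\sup_{\|\phi\|\le1}|\nu_t[\phi]|.$$

Both suprema are finite. Equations (23), (24) and (26) give $Z\le aY+5cZ$, so $Z\le2aY$.

Apply the same equations first to $\phi_0$ and then to the remainder $\mathcal S\phi_0$. The term containing two factors $\mathcal S$ is $O(c^2Z)=O(cY)$. By (25),

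$$y=g\,\mathcal Ky-g\,\mathcal K^2y+O(cY),\qquad \mathcal Ky(t):=\int_0^\infty e^{-s}y(t-s)\,ds. \tag{27}$$

If the orbit is a second magnetized solution, then $y$ is constant and (27) gives $Y=O(cY)$. So $Y=Z=0$, which proves (a).

Now let $g<2$. The Laplace symbol of $1-g\mathcal K+g\mathcal K^2$ is

$$\frac{z^2+(2-g)z+1}{(1+z)^2}.$$

Its zeros have negative real part. The inverse operator is therefore the identity plus a convolution with an integrable function. Again $Y=O(cY)$, so the only calm complete orbit is $Q^*$.

If also $B=2a$, every complete orbit is calm. Indeed, (6) and (26) give $w\ge-2$ at all times, and $(w,f)$ then solves (11) up to errors $O(c)$. Compare it with an exact solution over a time for which the factor in (16) is at most $1/2$. This gives $\sup_tA\le\frac12\sup_tA+O(c)$, so $A=O(c)$. Calmness follows from (9) and (26).

Finally, as $\mathcal N\to\infty$ the chain follows $\dot Q=\mathcal TQ-Q$ on bounded time intervals, uniformly in its starting point (cf. [7]). The martingale and Gronwall argument of Lemma 2 proves this, since $\mathcal T$ is $k$-Lipschitz for the Wasserstein distance and the 1-Lipschitz functions on $I$ form a compact set modulo constants.

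Any limit of stationary distributions is thus invariant under this continuous flow. The flow maps its compact support onto itself, so every point of the support lies on a complete orbit. The support is $\{Q^*\}$, which proves (b).

### C. The unstable eigenvalue

Take $Q=Q'=Q^*$. For $\lambda\ge2$, put $\phi=(1-\mathcal S/\lambda)^{-1}\phi_0=\phi_0+O(c)$. By (24), $\mathcal L\phi=\lambda\phi$ exactly when $\lambda=a\ell(\phi)$. By (25),

$$a\,\ell(\phi)=g-g/\lambda+O(c).$$

The left side is continuous in $\lambda$. If $g>4$, it is larger than $\lambda$ at $\lambda=2$ and smaller at $\lambda=g$. This proves (c). ∎

## VIII. Conclusion

Population dynamics with random replacement does not solve the cavity equations for every distribution of couplings. For the model (1) in the field $B=2a$, with $c$ small and $k$ large, the replica symmetric equation has exactly one solution. The algorithm finds it for $g<2$ and avoids it for $g>2$. In the second case the error is not removed by a larger population, a longer run, time averaging or further steps of RSB.

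The example lies in a ferromagnetic phase and uses a large connectivity, which we have not estimated. It does not put in doubt the numerical results of [1] for symmetric $\pm1$ couplings at $k=5$. Whether the same failure occurs at such small connectivity is open. For sequential replacement, which [1] uses in its one step computation, we have proved only linear instability at the replica symmetric level, and we have not determined the stationary state.

## Appendix I: Bounds on the reweighting

Set $x_0=0$. Summation by parts in (2) gives

$$\ln\rho_X=x_rX_r-\sum_{l=0}^{r-1}(x_{l+1}-x_l)X_l.$$

The absolute values of the coefficients add up to at most 2, and $|X_l|\le K$. This is the first bound in (4).

Differentiate (2) in the direction of a bounded variable $Y$. The derivative of $X_l$ is the conditional expectation $Y_l$ of $Y$ given $\mathcal F_l$ under the reweighted law. The derivative of $\rho_X$ therefore has $L^1$ norm at most $2\langle\rho_X|Y|\rangle\le2e^{2K}\langle|Y|\rangle$. Integrating along the segment from $X$ to $X'$ gives the second bound.

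For $X=X(s)$ the direction is $Y=\tanh(h+s)$. Orthogonality of martingale increments gives

$$M_P'(s)=\Big\langle\rho_X\Big[1-Y^2+\sum_{l=1}^rx_l(Y_l-Y_{l-1})^2\Big]\Big\rangle.$$

Since $x_l\le1$, the sum contributes between $0$ and $\langle\rho_XY^2\rangle$. Hence $0\le M_P'\le1$. ∎

## Appendix II: The equilibrium overlap

We prove Proposition 1(a). By Friedman's theorem [14], with probability tending to one, all nontrivial adjacency eigenvalues of the graph are at most $2\sqrt k+1$ in absolute value. Every configuration of magnetization $y$ then satisfies

$$\frac ak\sum_{\langle ij\rangle}\sigma_i\sigma_j=N\Big(\frac{ay^2}2+o(1)\Big).$$

Let $\omega_\mu$ be the Gibbs measure with couplings $k\xi_{ij}$ and field $\mu$, and let $N\psi(\mu)$ be the logarithm of its partition function. Put $G(y)=\psi(B+ay)-ay^2/2$. Because $y'^2/2\ge yy'-y^2/2$, the full partition function is at least $\exp N(\max G-o(1))$. For any set $\mathcal E$ of configurations of magnetization $y$, it follows that

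$$\mathbb P_{\rm Gibbs}(\mathcal E)\le e^{N(G(y)-\max G+o(1))}\,\omega_{B+ay}(\mathcal E). \tag{28}$$

The measure $\omega_\mu$ is a product over the clusters of strong bonds. By the law of large numbers, the fraction of isolated sites is $1-2c+O(c^2)$. The fraction of sites in two-site clusters is $c+O(c^2)$ for each sign of the bond, and the remaining fraction is $O(c^2)$. In particular $\psi'(\mu)=\tanh\mu+O(c)$.

For $B=0$ and $|y|\le1/2$, this gives $G(1)-G(y)\ge a(1-|y|)^2/2-O(1)>1$. By (28) these magnetizations are negligible, and by symmetry we may assume $y\ge1/2$. For both values of $B$ we are left with $B+ay\in[a/2,3a]$.

Take $\mu,\mu'$ in this interval and consider $\omega_\mu\otimes\omega_{\mu'}$. The mean overlap per site is $1-O(c^2)$ on isolated sites and on ferromagnetic pairs, and it is $o(1)$ on antiferromagnetic pairs. These clusters are independent. By Hoeffding's inequality, the total overlap is $1-c+O(c^2)$ except with probability $2e^{-c^4N/8}$.

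For large $k$ this outweighs the factor $e^{No(1)}$ obtained by applying (28) to both configurations. Summing over the $(N+1)^2$ pairs of magnetizations completes the proof. ∎

## References

[1] M. Mézard and G. Parisi, *The Bethe lattice spin glass revisited*, Eur. Phys. J. B **20**, 217 (2001).

[2] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, *A selfconsistent theory of localization*, J. Phys. C **6**, 1734 (1973).

[3] M. Mézard and A. Montanari, *Information, Physics, and Computation* (Oxford University Press, 2009).

[4] L. Zdeborová, *Statistical physics of hard optimization problems*, arXiv:0806.4112, Appendix E.

[5] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026); D. Panchenko, *The Mézard-Parisi formula*, arXiv:2610.39545.

[6] M. Olvera-Cravioto, *Convergence of the population dynamics algorithm in the Wasserstein metric*, arXiv:1705.09747.

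[7] T. Mach, A. Sturm and J. M. Swart, *Recursive tree processes and the mean-field limit of stochastic flows*, Electron. J. Probab. **25** (2020).

[8] O. Rivoire, G. Biroli, O. C. Martin and M. Mézard, *Glass models on Bethe lattices*, Eur. Phys. J. B **37**, 55 (2004).

[9] M. Benaïm and J.-Y. Le Boudec, *A class of mean field interaction models for computer and communication systems*, Performance Evaluation **65**, 823 (2008).

[10] P. Dai Pra, M. Fischer and D. Regoli, *A Curie-Weiss model with dissipation*, J. Stat. Phys. **152**, 37 (2013).

[11] D. Panchenko and M. Talagrand, *Bounds for diluted mean-fields spin glass models*, Probab. Theory Relat. Fields **130**, 319 (2004).

[12] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. **3**, 100 (1975).

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).

[14] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. **195** (2008).
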